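# UNIMPROVABLE SEPARABLE NECESSARY OPTIMALITY CONDITIONS FOR A DIRECTIONALLY DIFFERENTIABLE FRACTIONAL MULTIOBJECTIVE OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fractional multiobjective problem with set-valued data whose support functions and constraints are locally Lipschitz and directionally differentiable. A necessary condition formulated in terms of the directional derivatives is called *separable* if, whenever it rejects two problems, it also rejects the problem obtained by writing them side by side. Among the separable conditions that are closed under uniform limits of the derivatives, we determine all those that cannot be strengthened. There is exactly one for each Morava K-theory, ordinary homology over the prime fields included, and every closed separable condition follows from one of them. For semialgebraic derivatives, closedness is not needed. If these derivatives are defined over the rationals, all the unimprovable conditions are decidable. Each of them is strictly stronger than a Fritz John rule imposed for all choices of bounded upper semi-regular convexificators.

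**Mathematics Subject Classification.** 90C46, 90C29, 90C32, 49J52, 55N20.

**Keywords.** Convexificators, fractional optimization, weak local Pareto minimal points, necessary optimality conditions, nilpotence theorem.

## 1. Introduction

Much of nonsmooth optimization has been driven by the wish for sharper necessary conditions. Ioffe [14] proved a multiplier rule for Lipschitz equality constraints with convex subdifferentials smaller than Clarke's. Demyanov and Jeyakumar [5] looked for still smaller sets, the convexificators, whose theory was developed by Jeyakumar and Luc [15] and by Dutta and Chandra [8]. Dolgopolik [7] obtained sharp conditions from quasidifferentials under a constraint qualification. Gadhi, Hamdaoui, El Idrissi and Rahou [10] applied convexificators and a Guignard qualification to a fractional problem with set-valued data. For smooth multiobjective problems, Haeser and Ramos [11] and Stein and Volk [17] identified the weakest constraint qualifications. We ask where the sharpening of the conditions themselves comes to an end.

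Let $I=\{1,\dots,n\}$, $J=\{1,\dots,q\}$ and $T=\{1,\dots,m\}$. Given locally Lipschitz functions $\varphi_j,\phi_t:\mathbb R^p\to\mathbb R$, put

$$C=\{x\in\mathbb R^p:\ \varphi_j(x)\le0,\ \phi_t(x)=0,\ j\in J,\ t\in T\}.$$

Let $F_i,G_i:\mathbb R^p\rightrightarrows\mathbb R$, $i\in I$, be locally Lipschitz with nonempty compact values, with $F_i(x)\subset[0,\infty)$ and $G_i(x)\subset(0,\infty)$ on $C$. Following [10], we consider

$$(P):\quad \min\ H(x)=\Big\{\Big(\frac{y_1}{z_1},\dots,\frac{y_n}{z_n}\Big):\ y_i\in F_i(x),\ z_i\in G_i(x)\Big\}\quad\text{subject to } x\in C.$$

Let $\bar x\in C$ and $\bar h\in H(\bar x)$. The pair $(\bar x,\bar h)$ is a *weak local Pareto minimal point* if no $x\in C$ near $\bar x$ has a value $h\in H(x)$ with $h_i<\bar h_i$ for all $i$. The support functions $\sigma_i=\min F_i$ and $\xi_i=\max G_i$ are locally Lipschitz. Unless stated otherwise, we assume that $\sigma_i,\xi_i,\varphi_j,\phi_t$ are directionally differentiable at $\bar x$.

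Two multiobjective problems in disjoint variables can be merged by listing all their objectives and constraints. The merged point is weakly Pareto minimal exactly when one of the two points is. A test that rejects both points should therefore reject the merged one. We call such tests *separable*. Multiplier rules are separable, since a nonzero multiplier for the merged problem is nonzero on one of its parts.

We consider necessary conditions that use only the directional derivatives of the active functions $\sigma_i-\bar h_i\xi_i$, $\varphi_j$ and $\phi_t$ at $\bar x$. We construct conditions $(N_\kappa)$, indexed by $\kappa=0$ and by the pairs $\kappa=(\ell,r)$ with $\ell$ prime and $1\le r\le\infty$, and prove the following.

- Each $(N_\kappa)$ is necessary without any constraint qualification, separable, and closed under uniform limits of the derivatives.
- Every closed separable necessary condition is implied by a single $(N_\kappa)$. For semialgebraic derivatives this holds without closedness.
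- No $(N_\kappa)$ implies another, even for one linear objective and piecewise linear equality constraints.
- For semialgebraic derivatives defined over $\mathbb Q$, an algorithm decides each $(N_\kappa)$ and their conjunction.
- For semialgebraic derivatives with $p\le m+3$, the conjunction reduces to ordinary homology. This can fail when $p=m+4$.

We also deduce a Fritz John rule for $(P)$ with arbitrary bounded upper semi-regular convexificators. The classification does not cover conditions that use further information, such as limiting subdifferentials or the contingent cone of $C$.

The use of topology for equality constraints under weak differentiability assumptions is classical; see Halkin [12]. The closest earlier result is due to Franek and Krčál [9], who characterized robust solvability of equations by the nonextendability of a map into a sphere. Lemma 3.4 below is a conical Lipschitz variant of their criterion. Extendability is undecidable in general [4], so the decidability of our conditions is not automatic. The deep external input is the nilpotence theorem of Devinatz, Hopkins and Smith [6,13], and our use of supports follows ideas from tensor-triangular geometry [2]. We know of no earlier classification of optimality conditions of this kind.

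Section 2 collects the tools, Section 3 contains the results and examples, and Section 4 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $co$ for the convex hull, and $\dot{\mathbb R}^m=\mathbb R^m\setminus\{0\}$. A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. It is *defined over* $\mathbb Q$ if these are given with rational coefficients. Piecewise linear maps, and hence the directional derivatives of piecewise smooth maps, are semialgebraic.

For $\rho\ge0$, put

$$\tau_\rho(v)=\max\{0,1-\rho/|v|\}\,v,\qquad \tau_\rho(0)=0 .$$

This map is Lipschitz in $(\rho,v)$, and $|\tau_\rho(v)-v|\le\rho$.

If $f$ is locally Lipschitz, the quotients $[f(x+\varepsilon v)-f(x)]/\varepsilon$ are equi-Lipschitz in $v$ on bounded sets. When the directional derivative exists, they therefore converge to it uniformly on bounded sets.

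**Definition 2.1** ([8]). A closed set $\partial^*f(x)\subset\mathbb R^p$ is an *upper semi-regular convexificator* (USRCF) of $f$ at $x$ if

$$\limsup_{\varepsilon\searrow0}\frac{f(x+\varepsilon v)-f(x)}{\varepsilon}\le\sup_{x^*\in\partial^*f(x)}\langle x^*,v\rangle\qquad\forall v\in\mathbb R^p .$$

We next recall some stable homotopy theory [1]. A finite spectrum is a finite based complex shifted in degree. Stable maps between finite spectra are maps between sufficiently high suspensions, taken up to homotopy and further suspension. We denote by $f\wedge g$ the smash product and by $f^\vee$ the Spanier–Whitehead dual.

For a pair $(Y,B)$, let $Y/B$ be the mapping cone of $B_+\to Y_+$, where $+$ adds a base point. The stable maps $Y/B\to S^j$ form the group $\pi^j(Y,B)$. These groups are a cohomology theory with cross products.

The standard generator $u_m$ of $\pi^m(\mathbb R^m,\dot{\mathbb R}^m)$ satisfies $u_m\times u_k=u_{m+k}$. For $m\ge1$ it is, up to sign, the coboundary of the class of the radial projection $\dot{\mathbb R}^m\to S^{m-1}$. By Freudenthal's theorem, for a CW complex $Y$,

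$$[Y,S^j]\to\pi^j(Y)\ \text{ is onto if }\dim Y\le2j-1\text{ and bijective if }\dim Y\le2j-2. \tag{2.1}$$

Open subsets of $\mathbb R^p$ are CW complexes of dimension at most $p$.

Let

$$\mathcal K=\{0\}\cup\{(\ell,r):\ \ell\text{ prime},\ r\in\{1,2,\dots,\infty\}\}.$$

Let $K(0)$ be rational homology and $K(\ell,\infty)$ homology with coefficients in $\mathbb F_\ell$. For finite $r$, let $K(\ell,r)$ be the $r$-th Morava K-theory at $\ell$. Its coefficient ring is $\mathbb F_\ell[v,v^{-1}]$, with $v$ of degree $2(\ell^r-1)$.

**Proposition 2.2** ([13,16,19]). *Let $K=K(\kappa)$ with $\kappa\in\mathcal K$.*

(a) *The coefficient ring is a graded field. There is a natural Künneth isomorphism for $K$-homology, and $K$-cohomology is the linear dual of $K$-homology.*

(b) *Complex line bundles have Thom classes, and $K^*(\mathbb{CP}^k)=K^*[y]/(y^{k+1})$. The $\ell$-th tensor power of the tautological bundle has Euler class $[\ell](y)=\ell y+$ higher powers of $y$. This class equals $vy^{\ell^r}$ if $\kappa=(\ell,r)$ with $r<\infty$, and $0$ if $\kappa=(\ell,\infty)$.*

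(c) *For $\kappa=(2,1)$, the first differential of the Atiyah–Hirzebruch spectral sequence is $d_3=v(Sq^1Sq^2+Sq^2Sq^1)$.*

The *support* of a stable map $f$ is

$$\operatorname{supp}f=\{\kappa\in\mathcal K:\ K(\kappa)_*f\ne0\}.$$

By (a), it may also be computed in cohomology, and

$$\operatorname{supp}(f\wedge g)=\operatorname{supp}f\cap\operatorname{supp}g. \tag{2.2}$$

For maps of finite spectra, $\operatorname{supp}f^\vee=\operatorname{supp}f$. The reduced homology of a sphere is one-dimensional, so exactness gives

$$\operatorname{supp}g=\mathcal K\setminus\operatorname{supp}f\quad\text{for every cofibre sequence } Y\xrightarrow{f}S^j\xrightarrow{g}Y'. \tag{2.3}$$

**Theorem 2.3** (Nilpotence theorem [6,13]). *A stable map $f$ between finite spectra has empty support if and only if $f^{\wedge N}=0$ for some $N\ge1$.*

Theorem 3 of [13] states this after localization at one prime. The form above follows from it. Indeed, a rationally trivial $f$ has finite order, so it vanishes at all but finitely many primes. One exponent $N$ then works at every prime, and an element of an abelian group that vanishes in every localization is zero.

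For a prime $\ell$ and an integer $s\ge0$, put $k=\ell^s$. The lens space $L=S^{2k+1}/(\mathbb Z/\ell)$ is the unit circle bundle of the $\ell$-th power of the tautological bundle over $\mathbb{CP}^k$. Let $j_{\ell,s}:S^1\to L$ be the inclusion of a fibre, and let $\partial_{\ell,s}:L/S^1\to S^2$ be the connecting map.

**Lemma 2.4.** *The support of $j_{\ell,s}$ is*

$$W_{\ell,s}=\{(\ell,r):\ s<r\le\infty\},$$

*and the support of $\partial_{\ell,s}$ is $\mathcal K\setminus W_{\ell,s}$.*

*Proof.* Let $B$ be the disc bundle and $U\in K^2(B,L)$ its Thom class. In the exact sequence

$$K^{*-1}(L)\to K^*(B,L)\to K^*(B),$$

the second map sends $zU$ to $z\cdot[\ell](y)$, for $z\in K^*(\mathbb{CP}^k)$. The class $zU$ restricts nontrivially to a fibre exactly when $z$ has a nonzero constant term. A homogeneous $z$ with this property is a unit. Hence $j_{\ell,s}$ is nonzero in reduced $K$-cohomology if and only if $[\ell](y)=0$. By Proposition 2.2(b), this means $\kappa\in W_{\ell,s}$. The second assertion follows from (2.3). □

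## 3. Necessary optimality conditions

From now on $\bar x=0$. Put

$$\theta_i=\sigma_i-\bar h_i\xi_i,\qquad I_0=\{i:\theta_i(0)=0\},\qquad J_0=\{j:\varphi_j(0)=0\}.$$

The first lemma is the usual parametric reduction of a fractional problem; compare Lemma 3.3 of [10].

**Lemma 3.1.** *The pair $(0,\bar h)$ is a weak local Pareto minimal point of $(P)$ if and only if no $x\in C$ near $0$ satisfies $\theta_i(x)<0$ for all $i\in I$.*

*Proof.* For $z_i>0$, the inequality $y_i/z_i<\bar h_i$ means $y_i-\bar h_iz_i<0$. Since $\bar h_i\ge0$, the minimum of $y_i-\bar h_iz_i$ over $F_i(x)\times G_i(x)$ is $\theta_i(x)$. □

We always have $\theta_i(0)\le0$. If $I_0=\emptyset$ the point is not minimal, so we assume $I_0\ne\emptyset$.

**Definition 3.2.** A *model* is a triple $M=(a,b,\Phi)$ of positively homogeneous Lipschitz maps from $\mathbb R^p$ to $\mathbb R^n$, $\mathbb R^q$ and $\mathbb R^m$, for some $p,n\ge1$ and $q,m\ge0$. The model of $(P)$ at $(0,\bar h)$ consists of the directional derivatives at $0$ of $(\theta_i)_{i\in I_0}$, $(\varphi_j)_{j\in J_0}$ and $\phi=(\phi_t)_{t\in T}$.

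- $M$ is *realizable* if it is the model of some problem $(P)$ at a weak local Pareto minimal point.
- The *product* $M\times M'$ consists of the maps $(a(x),a'(x'))$, $(b(x),b'(x'))$ and $(\Phi(x),\Phi'(x'))$ of the variable $(x,x')$.
- A *necessary condition* is a set $\mathcal N$ of models that contains all realizable models. A smaller set is a stronger condition.
- $\mathcal N$ is *separable* if $M\notin\mathcal N$ and $M'\notin\mathcal N$ imply $M\times M'\notin\mathcal N$.
- $\mathcal N$ is *closed* if, for fixed dimensions, it is closed under uniform convergence of models on the unit sphere.

Let $\psi$ be the maximum of all components of $a$ and $b$, and define the open cones

$$D=\{x:\psi(x)<0\},\qquad D^*=\{x\in D:\Phi(x)\ne0\}.$$

Then $\Phi$ is a map of pairs $(D,D^*)\to(\mathbb R^m,\dot{\mathbb R}^m)$. Put

$$e(M)=\Phi^*u_m\in\pi^m(D,D^*),\qquad \operatorname{supp}M=\operatorname{supp}e(M).$$

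The pair associated with $M\times M'$ is the product of the two pairs. Thus

$$e(M\times M')=e(M)\times e(M'),\qquad \operatorname{supp}(M\times M')=\operatorname{supp}M\cap\operatorname{supp}M'. \tag{3.1}$$

**Definition 3.3.** For $\kappa\in\mathcal K$, the model $M$ satisfies $(N_\kappa)$ if

$$\Phi_*:K(\kappa)_*(D,D^*)\to K(\kappa)_*(\mathbb R^m,\dot{\mathbb R}^m)\quad\text{is zero},$$

that is, if $\kappa\notin\operatorname{supp}M$. The set of these models is denoted by $\mathcal N_\kappa$.

For $m\ge1$, condition $(N_0)$ forbids an $m$-chain of descent directions whose boundary avoids the zeros of $\Phi$ and is wound by $\Phi$ around the origin with nonzero degree. Condition $(N_{\ell,\infty})$ says the same with chains and degrees modulo $\ell$.

**Lemma 3.4.** *Let $M$ be a model.*

(a) *Suppose that $M$ is realizable. For every finite CW pair $(X,A)$ and every continuous $d:(X,A)\to(D,D^*)$, the map $\Phi\circ d$ is homotopic, as a map of pairs, to a map without zeros.*

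(b) *Suppose that there is a continuous $\Psi_0:D\to\dot{\mathbb R}^m$ whose restriction to $D^*$ is homotopic in $\dot{\mathbb R}^m$ to $\Phi|_{D^*}$. Then $M$ is realizable.*

*Proof.* (a) Take a problem realizing $M$. For small $\varepsilon>0$, all $\theta_i$ and $\varphi_j$ are negative on the compact set $\varepsilon d(X)$. By Lemma 3.1, the map $\varepsilon^{-1}\phi(\varepsilon d(\cdot))$ has no zero on $X$. It converges uniformly to $\Phi\circ d$, which is bounded away from zero on $A$. For small $\varepsilon$, the linear homotopy between these maps is therefore a homotopy of pairs.

(b) Let $\Gamma:D^*\times[0,1]\to\dot{\mathbb R}^m$ be a homotopy from $\Psi_0$ to $\Phi$. Note that $0\notin D$. Choose a continuous $\chi:D\to[0,1]$ that equals $0$ where $|\Phi(x)|\le|x|^2/2$ and equals $1$ where $|\Phi(x)|\ge|x|^2$. Put $\Psi_1(x)=\Gamma(x,\chi(x))$ on $D^*$ and $\Psi_1=\Psi_0$ on $D\setminus D^*$. Then $\Psi_1$ is continuous, has no zero, and equals $\Phi$ where $|\Phi(x)|\ge|x|^2$.

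Choose a smooth $\Psi$ on $D$ with $|\Psi-\Psi_1|<|\Psi_1|$, so that $\langle\Psi,\Psi_1\rangle>0$. Let $(\rho_k)$ be a smooth partition of unity on $D$ with compact supports. Choose $c_k>0$ with $\|c_k\rho_k\Psi\|_{C^1}\le2^{-k}$. The map $R=\sum_kc_k\rho_k\Psi$ is $C^1$ on $\mathbb R^p$, and it vanishes at $0$ together with its derivative. Define

$$\phi(x)=\tau_{|x|^2}(\Phi(x))+R(x).$$

This map is locally Lipschitz, and $\phi(x)=\Phi(x)+o(|x|)$. On $D$ its first term is a nonnegative multiple of $\Psi_1$, and its second term is a positive multiple of $\Psi$. Hence $\langle\phi,\Psi_1\rangle>0$, and $\phi$ has no zero in $D$.

Finally, take

$$\varphi_j(x)=b_j(x)+|x|^2,\qquad F_i(x)=\{\max(0,1+a_i(x))\},\qquad G_i(x)=\{1\},\qquad \bar h_i=1 .$$

This problem has model $M$. A feasible $x$ with all $\theta_i(x)<0$ would be a zero of $\phi$ in $D$. By Lemma 3.1, $(0,\bar h)$ is minimal. □

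The next lemma shows that taking copies of a problem removes the difference between stable and ordinary homotopy.

**Lemma 3.5.** *If $e(M)=0$, then some power of $M$ is realizable.*

*Proof.* If $m=0$, then $e(M)=1\in\pi^0(D)$. Hence $D=\emptyset$, and Lemma 3.4(b) applies.

Let $m\ge1$. Choose $N$ so large that $k=Nm$ and $j=m+k-1$ satisfy $p+k\le2j-2$. Put

$$Y=D\times\mathbb R^k,\qquad Y^*=\{(x,w)\in Y:(\Phi(x),w)\ne0\},$$

and let $g:Y^*\to S^j$ be the normalization of $(\Phi(x),w)$. The coboundary of $[g]\in\pi^j(Y^*)$ is $\pm e(M)\times u_k=0$. So $[g]$ is the restriction of a class in $\pi^j(Y)$. Applying (2.1) to $Y$ and to $Y^*$, we obtain a continuous $\Psi:Y\to S^j$ whose restriction to $Y^*$ is homotopic to $g$. The map

$$(x_0,\dots,x_N)\mapsto\Psi\big(x_0,\Phi(x_1),\dots,\Phi(x_N)\big)$$

satisfies the hypothesis of Lemma 3.4(b) for $M^{N+1}$. □

We give $\mathcal K$ the following compact topology. For each $\ell$, the set of points $(\ell,r)$ is the one-point compactification of its discrete part $r<\infty$. The space $\mathcal K$ is the one-point compactification, by the point $0$, of the disjoint union of these sets.

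**Lemma 3.6.** *Let $M$ be a semialgebraic model.*

(a) *There are subcomplexes $A\subset X$ of a finite triangulation of $S^{p-1}$ for which $X\subset D$ and $A\subset D^*$ are homotopy equivalences. On $(X,A)$, the map $\Phi$ is homotopic as a map of pairs to a simplicial map*

$$f:(X,A)\to([-1,1]^m,\partial[-1,1]^m).$$

*These data are computable if $M$ is defined over $\mathbb Q$.*

(b) *If $r<\infty$ and $2(\ell^r-1)>\max(p,m)$, then $(N_{\ell,r})$ and $(N_{\ell,\infty})$ are equivalent for $M$.*

(c) *The support of $M$ is open and closed in $\mathcal K$.*

*Proof.* (a) Triangulate the sphere so that $\psi,\Phi_1,\dots,\Phi_m$ have constant signs on each open simplex. This can be done effectively over $\mathbb Q$; see Chapter 5 of [3]. By continuity, a function that is nonzero on an open face has the same sign on every open simplex having that face.

In the barycentric subdivision, let $X$ and $A$ be the full subcomplexes spanned by the vertices lying in $D$ and in $D^*$. By the preceding observation, their open stars are $D\cap S^{p-1}$ and $D^*\cap S^{p-1}$. This gives the homotopy equivalences.

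Send each vertex $x$ to $(\operatorname{sign}\Phi_t(x))_{t}$. This defines a simplicial map $f$ into the barycentric subdivision of the cube. Its components have the same signs as those of $\Phi$, so the linear homotopy from $\Phi$ to $f$ is a homotopy of pairs.

(b) Consider the Atiyah–Hirzebruch spectral sequences of $(X,A)$ and of the cube modulo its boundary. Their nonzero rows are $2(\ell^r-1)$ apart. Under the stated inequality, all differentials vanish and only $H^m(\,\cdot\,;\mathbb F_\ell)$ contributes to total degree $m$. The claim follows by naturality.

(c) Let $c$ be the pullback by $f$ of the integral orientation class. It lies in the finitely generated group $G=H^m(X,A;\mathbb Z)$. Condition $(N_0)$ says that $c$ has finite order, and $(N_{\ell,\infty})$ says that $c\in\ell G$. These two conditions are equivalent for all but finitely many $\ell$. Together with (b), this shows that membership in the support is locally constant on $\mathcal K$. □

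**Lemma 3.7.** *Let $A\subset X\subset\mathbb R^{p-1}$ be nonempty compact polyhedra and let $g:A\to S^{m-1}$ be continuous. There is a piecewise linear model with $p$ variables, one objective, no inequalities and $m$ equalities whose support is that of $\delta[g]\in\pi^m(X,A)$. If $X$ is convex, the objective can be taken linear.*

*Proof.* Place $X$ in the interior of the facet $x_p=1$ of $[-1,1]^p$. Triangulate the boundary of this cube so that $X$ and $A$ are full subcomplexes, the star of $X$ lies in that facet, and $g$ is homotopic to a simplexwise linear map $g_1:A\to\dot{\mathbb R}^m$.

Put $a=-1$ at the vertices of $X$ and $a=0$ at the other vertices. Put $\Phi=g_1$ at the vertices of $A$ and $\Phi=0$ at the other vertices. Extend both maps linearly on the cones over the simplices.

Then $D$ and $\{\Phi\ne0\}$ are the open cones over the open stars of $X$ and $A$. Hence $e(M)$ corresponds to $\pm\delta[g]$. If $X$ is convex, replacing $a$ by $-x_p$ leaves $D^*$ unchanged and $D$ contractible. □

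We can now prove the main result.

**Theorem 3.8.**

(i) *Each $\mathcal N_\kappa$ is a closed separable necessary condition. In particular, the model of $(P)$ at a weak local Pareto minimal point satisfies every $(N_\kappa)$.*

(ii) *Let $\mathcal N$ be a separable necessary condition. There is $\kappa\in\mathcal K$ such that every semialgebraic model in $\mathcal N_\kappa$ belongs to $\mathcal N$. If $\mathcal N$ is closed, then $\mathcal N_\kappa\subset\mathcal N$.*

(iii) *If $\kappa\ne\kappa'$, then $\mathcal N_{\kappa'}\setminus\mathcal N_\kappa$ contains a piecewise linear model with one linear objective and no inequality constraints.*

*Consequently, the minimal closed separable necessary conditions are exactly the sets $\mathcal N_\kappa$, and these sets are pairwise distinct.*

*Proof.*

– *Proof of* (i). Every class in $K(\kappa)_*(D,D^*)$ comes from a finite CW pair through some map $d:(X,A)\to(D,D^*)$. If $M$ is realizable, Lemma 3.4(a) shows that $\Phi_*$ annihilates this class. So $(N_\kappa)$ is necessary. Separability follows from (3.1).

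Now let $M\notin\mathcal N_\kappa$, and choose $d$ with $(\Phi\circ d)_*\ne0$. Let $M'$ be sufficiently close to $M$. By compactness, $d$ maps $(X,A)$ into the pair of $M'$, and $\Phi'\circ d$ is linearly homotopic to $\Phi\circ d$ as a map of pairs. Thus $M'\notin\mathcal N_\kappa$, which proves closedness.

– *A semialgebraic model with empty support has a realizable power.* By Lemma 3.6(a), $e(M)$ is a map between finite spectra. Theorem 2.3 and (3.1) give $e(M^N)=0$ for some $N$. Now apply Lemma 3.5 to $M^N$.

– *Proof of* (ii) *for semialgebraic models.* Let $\mathcal R$ be the set of semialgebraic models outside $\mathcal N$. By separability, $\mathcal R$ is closed under products. It contains no realizable model. By the previous step, every member of $\mathcal R$ has nonempty support.

By (3.1), these supports have the finite intersection property. They are closed in the compact space $\mathcal K$ by Lemma 3.6(c). Hence some $\kappa$ belongs to all of them. For this $\kappa$, no member of $\mathcal R$ lies in $\mathcal N_\kappa$, as required.

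– *Proof of* (ii) *for closed* $\mathcal N$. Keep the same $\kappa$, and let $M=(a,b,\Phi)\in\mathcal N_\kappa$ be arbitrary. Given $\varepsilon>0$, choose polynomial maps $\hat a,\hat b,\hat\Phi$ within $\varepsilon$ of $a,b,\Phi$ on the unit sphere. On the sphere, put

$$a_i'=\hat a_i+\varepsilon,\qquad b_j'=\hat b_j+\varepsilon,\qquad \Phi'=\tau_\varepsilon\circ\hat\Phi .$$

Their positively homogeneous extensions form a semialgebraic model $M_\varepsilon$, and $M_\varepsilon\to M$ as $\varepsilon\to0$.

We have $\psi'\ge\psi$. At a unit vector where $\Phi'\ne0$, we have $|\hat\Phi|>\varepsilon\ge|\hat\Phi-\Phi|$, and hence $\langle\Phi',\Phi\rangle>0$. So the pair of $M_\varepsilon$ is contained in $(D,D^*)$, and on it $\Phi'$ is linearly homotopic to $\Phi$ as a map of pairs. Therefore $M_\varepsilon\in\mathcal N_\kappa$. The previous step gives $M_\varepsilon\in\mathcal N$, and closedness gives $M\in\mathcal N$.

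– *Proof of* (iii). Some set $W_{\ell,s}$ contains exactly one of $\kappa$ and $\kappa'$. By Lemma 2.4, one of the maps $j_{\ell,s}^\vee$ and $\partial_{\ell,s}$ has a support that contains $\kappa$ and not $\kappa'$. Both are stable maps from a finite spectrum to a sphere.

After suspension, the chosen map is represented by a map $g:A\to S^{m-1}$ on a compact polyhedron. Embed $A$ in a cube $X$. Since $X$ is contractible, $\delta[g]$ has the same support as the chosen map. Lemma 3.7 provides the required model.

– *The last assertion.* By (i) and (ii), every minimal closed separable necessary condition equals some $\mathcal N_\kappa$. Conversely, let $\mathcal N\subset\mathcal N_\kappa$ be a closed separable necessary condition. By (ii), $\mathcal N_{\kappa'}\subset\mathcal N$ for some $\kappa'$. By (iii), $\kappa'=\kappa$, so $\mathcal N=\mathcal N_\kappa$. □

**Corollary 3.9.** *For a semialgebraic model $M$, the following are equivalent.*

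(a) *$M$ satisfies every separable necessary condition.*

(b) *$M$ satisfies every $(N_\kappa)$.*

(c) *Some power of $M$ is realizable.*

*For semialgebraic models defined over $\mathbb Q$, there is an algorithm that decides these properties and decides $(N_\kappa)$ for any given $\kappa$.*

*Proof.* Theorem 3.8(i) gives (a)⇒(b), and the second step of its proof gives (b)⇒(c). A separable condition that rejects $M$ rejects all powers of $M$, which gives (c)⇒(a).

For the algorithm, compute $(X,A)$ and $f$ as in Lemma 3.6. The Smith normal form yields the group $G$ and the class $c$ from the proof of that lemma. This decides $(N_0)$. It also gives the finite or cofinite set of primes $\ell$ for which $(N_{\ell,\infty})$ holds. By Lemma 3.6(b), only an explicit finite list of indices $(\ell,r)$ with $r<\infty$ remains.

Fix such an index. By Lemma 2.4 and (2.2), the map

$$\omega=j_{\ell,r-1}\wedge\partial_{\ell,r}$$

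has support $\{(\ell,r)\}$. Let $\bar f:X/A\to S^m$ be induced by $f$, and let $g$ be the inclusion of $S^m$ in the mapping cone of $\bar f$. By (2.2) and (2.3), exactly one of $\bar f\wedge\omega$ and $g\wedge\omega$ has empty support. It is the first one precisely when $(N_{\ell,r})$ holds. By Theorem 2.3, that map, and only that map, has a smash power with a null-homotopic suspension.

Lens spaces, mapping cones, smash products and suspensions can be triangulated effectively. By simplicial approximation, a null-homotopy of a simplicial map, if one exists, is found by enumerating subdivisions and simplicial maps. Run this search in parallel over all suspensions of all smash powers of the two maps. It terminates, and its outcome decides $(N_{\ell,r})$. □

We now return to convexificators. The fixed point argument in the next proof belongs to the tradition of [7,12,14]. It requires no upper semicontinuity of the convexificators.

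**Proposition 3.10.** *Choose arbitrary bounded USRCFs at $0$ of $\theta_i$ $(i\in I_0)$, of $\varphi_j$ $(j\in J_0)$, and of $\phi_t$ and $-\phi_t$ $(t\in T)$. Suppose that one of the following holds.*

(a) *The model of $(P)$ satisfies $(N_\kappa)$ for some $\kappa$.*

(b) *The pair $(0,\bar h)$ is a weak local Pareto minimal point. In this case the locally Lipschitz data need not be directionally differentiable.*

*Then there are signs $s_t\in\{-1,1\}$ and numbers $\alpha_i,\beta_j,\gamma_t\ge0$, not all zero, such that*

$$0\in\sum_{i\in I_0}\alpha_i\,co\,\partial^*\theta_i(0)+\sum_{j\in J_0}\beta_j\,co\,\partial^*\varphi_j(0)+\sum_{t\in T}\gamma_t\,co\,\partial^*(s_t\phi_t)(0). \tag{3.2}$$

*In particular, given bounded USRCFs of $\sigma_i$ and $-\xi_i$, one may take $\partial^*\theta_i(0)=\partial^*\sigma_i(0)+\bar h_i\partial^*(-\xi_i)(0)$.*

*Proof.* Suppose that (3.2) fails for every sign vector $s$. By separation, there is $d_s\in\mathbb R^p$ such that $\langle x^*,d_s\rangle\le-1$ on all the convexificators occurring in (3.2). For $w\in Q=[-1,1]^m$, define the convex combination

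$$d(w)=\sum_s\ \prod_{t\in T}\frac{1+s_tw_t}{2}\ d_s .$$

The upper Dini derivatives of the active $\theta_i$ and $\varphi_j$ are at most $-1$ on $d(Q)$. On the face $w_t=\pm1$, only vectors $s$ with $s_t=\pm1$ have nonzero weight. There the upper Dini derivative of $\pm\phi_t$ in the direction $d(w)$ is at most $-1$.

In case (a), $d$ maps $(Q,\partial Q)$ into $(D,D^*)$. The map $\Phi\circ d$ is linearly homotopic to $w\mapsto-w$ as a map of pairs. Hence every $(N_\kappa)$ fails, a contradiction.

In case (b), use equicontinuity of the difference quotients. For small $\varepsilon$, all $\theta_i$ and $\varphi_j$ are negative on $\varepsilon d(Q)$, and $\pm\phi_t(\varepsilon d(w))<0$ when $w_t=\pm1$. The Poincaré–Miranda theorem gives a zero of $\phi$ in $\varepsilon d(Q)$. This contradicts Lemma 3.1.

The last assertion follows from $\bar h_i\ge0$ and the subadditivity of the upper limit. □

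**Remark 3.11.** The requirement that (3.2) hold for *every* choice of bounded USRCFs depends only on the model. It is closed, because its failure persists when the convexificators are enlarged by small balls. It is separable, as one sees by using the sets $B\times\{0\}$ and $\{0\}\times B'$ for a product. Every $(N_{\kappa'})$ implies it. By Theorem 3.8(iii), it is therefore strictly weaker than each $(N_\kappa)$.

For linear models, all these conditions coincide with the classical Fritz John condition. Indeed, that condition forces either $D=D^*$ or $\Phi(\mathbb R^p)\neq\mathbb R^m$, and in both cases $e(M)=0$.

**Remark 3.12.** The Guignard qualification alone does not allow the normalization $\sum\alpha_i=1$ that appears in Theorem 3.4 of [10] as originally printed; compare [11,17]. Take $C=\{x\in\mathbb R^2_+:x_1x_2=0\}$, for which the qualification holds at $0$, and

$$F_1=\{e^{x_1-2x_2}\},\qquad F_2=\{e^{x_2-2x_1}\},\qquad G_1=G_2=\{1\}.$$

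The origin is weakly Pareto minimal. The normalized rule would require $\alpha_1(1,-2)+\alpha_2(-2,1)\in\mathbb R^2_+$, but the coordinates of this vector add up to $-1$.

When there are few degrees of freedom, ordinary homology is enough.

**Proposition 3.13.** *Let $M$ be a semialgebraic model with $p\le m+3$. If $M$ satisfies $(N_{\ell,\infty})$, then it satisfies $(N_{\ell,r})$ for every $r$.*

*Proof.* If $m=0$, all these conditions say that $D=\emptyset$. Let $m\ge1$ and $r<\infty$. Take $(X,A)$ from Lemma 3.6, and let $e'$ be the image of $e(M)$ in $K(\ell,r)^m(X,A)$.

In the Atiyah–Hirzebruch spectral sequence, $e'$ has filtration at least $m$. Its term of filtration $m$ is represented by the reduction of $c$ modulo $\ell$, which is zero. So $e'$ has filtration at least $m+2(\ell^r-1)$. Since $\dim X\le p-1$, we get $e'=0$ unless $(\ell,r)=(2,1)$ and $p-1=m+2$.

In the remaining case put $k=m+2$. Then $e'$ is the image of a class $c'\in H^k(X,A;\mathbb F_2)$ under the edge homomorphism. By Alexander duality,

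$$H^k(X,A;\mathbb F_2)\cong H_0(S^k\setminus A,\ S^k\setminus X;\ \mathbb F_2).$$

This space has one coordinate for each component $U$ of $S^k\setminus A$ contained in $X$. That coordinate is the pullback by the map $S^k\to X/A$ which collapses the complement of $U$.

The pullback of $e(M)$ by such a map lies in $\pi^m(S^{m+2})$. This group is generated by $\eta^2$, where $\eta$ is the stable Hopf class. The coefficients of $K(2,1)$ vanish in odd degrees, so $\eta$ and $\eta^2$ have zero image in them. The edge homomorphism of $S^k$ is injective. Hence every coordinate of $c'$ vanishes, and $e'=0$. □

**Example 3.14.** Consider the model on $\mathbb R^3$ with objective $x_3$ and

$$\Phi(x)=\big(|x_1|-|x_2|,\ |x_1+x_2|-|x_1-x_2|\big).$$

- The components of $\Phi$ have the signs of $x_1^2-x_2^2$ and $2x_1x_2$. The winding number around the $x_3$-axis is thus $2$, and $(N_0)$ fails. No problem with these derivatives has a minimal point at the origin.
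- Nevertheless, (3.2) holds for every choice of convexificators. Suppose otherwise. The four edges of the square $Q$ in the proof of Proposition 3.10 would be mapped into components $U_t^\pm$ of $\{\pm\Phi_t<0\}$, with all four sets $U_1^{s_1}\cap U_2^{s_2}$ nonempty. In the $(x_1,x_2)$-plane, $U_1^+$ and $U_1^-$ are adjacent sectors bounded by the diagonals, while $U_2^+$ and $U_2^-$ are distinct open quadrants. But only one open quadrant meets both sectors.

**Example 3.15.** Realizability itself is not a separable condition. On $\mathbb C^2\times\mathbb R$, let $M$ have objective $(z,w,s)\mapsto s$ and

$$\Phi(z,w,s)=\frac{(2z\bar w,\ |z|^2-|w|^2)}{\sqrt{|z|^2+|w|^2}}\in\mathbb R^3,$$

extended by $0$ at $z=w=0$. On the boundary of the unit ball in $\mathbb C^2\times\{-1\}$, this is the Hopf map. By Lemma 3.4(a), $M$ is not realizable.

For $M^4$, the cone $D^*$ is homotopy equivalent to $S^{15}$, and $m=12$. Since $\pi_{15}(S^{11})=0$ [18], Lemma 3.4(b) applies with a constant map. Thus $M^4$ is realizable.

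**Example 3.16.** The bound in Proposition 3.13 cannot be replaced by $p\le m+4$. Since $2\eta=0$, there is a stable map $\tilde\eta:S^3\to\mathbb{RP}^2$ whose composite with the collapse onto the top cell is $\eta$. It vanishes in ordinary homology over every field.

The cofibre of $\tilde\eta$ has cells in dimensions $1$, $2$ and $4$. On its bottom class, $Sq^2Sq^1\ne0$ and $Sq^1Sq^2=0$. By Proposition 2.2(c), its reduced $K(2,1)$-cohomology has dimension one. That of $\mathbb{RP}^2$ has dimension two, so the dimension would be three if $\tilde\eta$ induced zero. Hence $(2,1)\in\operatorname{supp}\tilde\eta$.

Let $X$ be a closed regular neighborhood of a polyhedral copy of $\mathbb{RP}^2$ in $\mathbb R^8$. Spanier–Whitehead duality turns $\tilde\eta$ into a class in $\pi^5(X,\partial X)$ with the same support. Since $\pi^5(X)=0$, this class is a coboundary. Since $\dim\partial X=7$, it equals $\delta[g]$ for a map $g:\partial X\to S^4$, by (2.1).

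Lemma 3.7 now gives a piecewise linear model with $p=9$ and $m=5$. It satisfies $(N_0)$ and every $(N_{\ell,\infty})$, and it violates $(N_{2,1})$.

## 4. Conclusion

For fractional multiobjective problems with locally Lipschitz, directionally differentiable data, we have found all the unimprovable closed separable necessary conditions based on directional derivatives. They form a countable family, and each is strictly stronger than the convexificator rule (3.2). For semialgebraic derivatives defined over $\mathbb Q$, one algorithm rejects every point that any separable condition of this type can reject. We have no bound on its running time. Finding such a bound, and extending the classification to Lipschitz data without directional derivatives, remain open.
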